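# THE LIMITS OF ALMOST EVERYWHERE ROBUSTNESS IN NONPARAMETRIC REGRESSION FOR STRONGLY MIXING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Strong consistency at almost every point is studied when the observations of a stationary α-mixing process are replaced by arbitrary outliers at the times in a set $O$. No mixing rate is assumed. We first consider nearest neighbor M-estimates for any design and kernel M-estimates for designs with a density. The kernels are radial with compact support, and the number of points per window is regularly varying with index in $(0,1)$. These estimates remain consistent if $\sum_{t\in O}1/t<\infty$, and for designs with a density this condition is also necessary. We then consider arbitrary estimates, and measure $O$ by any supremum of sums with nonincreasing weights. Some estimate tolerates all asymptotically negligible sets if and only if the set of all times has infinite size. In particular, no estimate tolerates all outlier sets of density zero, even in smooth Gaussian regression or autoregression. Also, every estimate that is consistent for all geometrically φ-mixing processes breaks down almost everywhere under some arbitrarily small stationary contamination.

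*Key words and phrases.* Qualitative robustness, outliers, kernel estimation, nearest neighbor estimation, α-mixing, almost everywhere convergence.

## 1. Introduction

A local average can be ruined by one bad response. The usual remedy is a local M-estimate; see Härdle (1984) and, for time series, Robinson (1984) and Collomb and Härdle (1986). Boente and Fraiman (1989) combined this idea with the almost everywhere theory of Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). They proved that kernel and nearest neighbor M-estimates are strongly consistent at almost every point for φ-mixing and geometrically α-mixing processes. From the weak continuity of the location functional, they also concluded that the estimates are asymptotically strongly robust in the sense of Boente, Fraiman and Yohai (1987).

Weak continuity gives protection against a small proportion of outliers *inside the window*. The window holds a vanishing part of the sample, so a few outliers can control the estimate at a prescribed point. This effect is familiar from minimax rates at a fixed point [Liu and Gao (2019)]. A related conflict between consistency and robustness is described by Hable and Christmann (2013). For integrated losses, on the other hand, a small contamination does little harm [Li and Neykov (2026)]. At any one time a few outliers control only a small set of points, so one may hope that the almost everywhere theory is robust too. In this paper we determine when it is.

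Let $\{(X_t,Y_t):t\ge1\}$ be strictly stationary, with $X_t\in\mathbb R^p$ and $Y_t\in\mathbb R$. Let $\mu$ be the law of $X_t$ and $F(\cdot|x)$ the conditional law of $Y_t$. A *contamination* on a set $O\subset\mathbb N$ is a sequence $(X_t^*,Y_t^*)$ which agrees with the data for $t\notin O$. Unless otherwise stated, $O$ and the new values may depend on the whole data sequence and on additional randomization. All estimates are computed from the starred sequence. Put

$$F_T(A|x)=\sum_{t\le T}K\Big(\frac{X_t^*-x}{H}\Big)I_A(Y_t^*)\Big/\sum_{t\le T}K\Big(\frac{X_t^*-x}{H}\Big).\tag{1.1}$$

There are two choices of $H$.

1. *Kernel weights.* $H=h_T$ is nonrandom. In this case we write $k_T=Th_T^p$.
2. *Nearest neighbor weights.* $H$ is the distance from $x$ to the $k_T$th nearest of $X_1^*,\dots,X_T^*$. If $H=0$, the observations located at $x$ receive equal weights.

If the denominator vanishes, $F_T$ is arbitrary. For a law $G$, let $s(G)$ be its median absolute deviation, replaced by 1 when $G$ has an atom of mass at least $1/2$. Let $L(G)$ be the root $m$ of $\int\psi((y-m)/s(G))\,G(dy)=0$. The robust regression function and its estimate are

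$$g(x)=L(F(\cdot|x)),\qquad g_T(x)=L(F_T(\cdot|x)).\tag{1.2}$$

Our conclusion is that the proportion of outliers is the wrong measure of contamination for this theory. Under the assumptions of Section 2, and for designs with a density, the estimates (1.2) tolerate a set $O$ exactly when $\sum_{t\in O}1/t<\infty$. Averaging nearest neighbor weights over sample sizes replaces $1/t$ by any prescribed nonincreasing weights with divergent sum. Nothing more is possible. If $O$ is measured by a supremum of such weighted sums, and this supremum is bounded, as a proportion is, then every estimate fails on some negligible set (Theorem 3.1). The classical gross error picture survives when only responses are altered, at times independent of the data (Theorem 2.2).

The positive results need only $\alpha(n)\to0$. This matters here because rare long patches of outliers can destroy any mixing rate. The earlier pointwise results for α-mixing data known to us, including Irle (1997) and Walk (2010), require a rate. The median-of-means bounds of Lovas and Tukora (2026) also depend on the size of the coefficients.

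Sections 2 and 3 state the results for the estimates (1.2) and for arbitrary estimates, respectively. Section 4 proves the positive results and Section 5 constructs the contaminations.

## 2. Asymptotic results for kernel and nearest neighbor estimates

The following assumptions will be used.

**A1.** $\psi$ is odd, bounded, continuous and strictly increasing.

**A2.** $s$ is weakly continuous at $F(\cdot|x)$ for $\mu$-almost all $x$.

**H1.** The process $\{(X_t,Y_t)\}$ is strictly stationary and $\alpha(n)\to0$. Here $\alpha(n)=\sup|P(A\cap B)-P(A)P(B)|$, where $A$ is determined by the observations up to a time $t$ and $B$ by those from time $t+n$ on.

**H2.** $K(u)$ is a bounded, nonnegative, nonincreasing function of the Euclidean norm $|u|$. It is positive near the origin and vanishes for $|u|>1$.

**H3.** $k_T$ is regularly varying with index in $(0,1)$.

**H4.** For kernel weights, $\mu$ has a density. For nearest neighbor weights, $K$ is positive on the unit sphere and $\mu$ is arbitrary.

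REMARK 2.1. A2 holds when the conditional distribution functions are continuous and strictly increasing. Under A1 and A2, $L$ is weakly continuous at $F(\cdot|x)$, because its defining integral is continuous there and strictly decreasing in $m$. H3 includes $h_T=T^{-a}$ for $0<a<1/p$ and $k_T=\lceil T^b\rceil$ for $0<b<1$.

**THEOREM 2.1.** *Assume* A1, A2 *and* H1–H4.

(a) *With probability one the following holds. For every contamination with $\sum_{t\in O}1/t<\infty$, we have $F_T(\cdot|x)\to F(\cdot|x)$ weakly and $g_T(x)\to g(x)$ for $\mu$-almost all $x$.*

(b) *Suppose that $\mu$ has a density and that $O$ is a fixed set with $\sum_{t\in O}1/t=\infty$. Then there is a contamination on $O$ for which, with probability one, $\limsup_T g_T(x)=\infty$ for $\mu$-almost all $x$.*

Thus $T/(\log T)^2$ outliers among the first $T$ observations are harmless, while $T/\log T$ outliers can destroy the estimate almost everywhere. Outliers that cannot choose their position in the design are much less dangerous.

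**THEOREM 2.2.** *Assume* A1, A2 *and* H1–H4. *Let $O$ be independent of the data and have upper density at most $\varepsilon$, and let $X_t^*=X_t$ for all $t$. With probability one, for $\mu$-almost all $x$ and whatever the outlying responses,*

$$\liminf_T F_T(A|x)\ge(1-\varepsilon)F(A|x)\quad\text{for every open }A.$$

*Hence the Lévy distance $d$ satisfies $\limsup_T d(F_T(\cdot|x),F(\cdot|x))\le\varepsilon$, and $\limsup_T|g_T(x)-g(x)|$ is bounded by a function of $x$ and $\varepsilon$ which tends to $0$ with $\varepsilon$.*

The limit points therefore lie in the gross error neighborhood of Huber (1964), whatever the pattern of the outlier times. Outliers in the design can also be controlled, provided that they leave the process strongly mixing.

**COROLLARY 2.1.** *Use nearest neighbor weights satisfying* H2–H4. *Suppose that the starred process satisfies* H1 *and that $P(t\in O)\le\varepsilon$. Then for $\delta>0$, with probability one,*

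$$\mu\{x:\limsup_T d(F_T(\cdot|x),F(\cdot|x))>\delta\}\le\varepsilon+2\varepsilon/\delta.$$

## 3. Asymptotic results for arbitrary estimates

In this section an *estimate* $\hat g_T(x)$ is any Borel function of $x$ and the first $T$ observed pairs.

Let $\mathcal C$ be a nonempty family of nonincreasing, nonnegative sequences with $\sup_{c\in\mathcal C}c_1<\infty$. Put

$$\|O\|=\sup_{c\in\mathcal C}\sum_{t\in O}c_t.$$

Call $O$ *negligible* if $\|O\setminus[1,n]\|\to0$ as $n\to\infty$. This is a standard way of describing small sets of integers; see Solecki (1999). Some examples follow.

(i) For the sequences $T^{-1}I_{[1,T]}$, $T\ge1$, the negligible sets are those of density zero, and $\|\mathbb N\|=1$.

(ii) For the single sequence $1/t$, or $1/(t\log(et))$, we have $\|\mathbb N\|=\infty$.

(iii) For the sequences $n_T^{-1}I_{[1,T]}$, where $1\le n_T=o(T)$, we have $\|\mathbb N\|=\infty$. Here $\|O\|<\infty$ means that the number of outliers up to time $T$ is at most a constant times $n_T$.

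For the negative results, let $\mathcal G$ be the class of bounded, infinitely differentiable functions, and let $e_t$ be independent standard normal variables. We use two models, with $g$ ranging over $\mathcal G$.

**(R)** $Y_t=g(X_t)+e_t$. The $X_t$ are independent of one another and of the errors, and have a known law $\mu$ without atoms.

**(AR)** $Z_t=g(Z_{t-1})+e_t$ is stationary and $(X_t,Y_t)=(Z_{t-1},Z_t)$. A contamination replaces values of $Z$ before the pairs are formed.

**THEOREM 3.1.** (a) *If $\|\mathbb N\|=\infty$, there is an estimate with the following property for every process satisfying* A1, A2 *and* H1. *With probability one, for every contamination with $\|O\|<\infty$, and so for every negligible one, $\hat g_T(x)\to g(x)$ for $\mu$-almost all $x$.*

(b) *If $\|\mathbb N\|<\infty$, then in neither* (R) *nor* (AR) *is there an estimate that is strongly consistent at $\mu$-almost all $x$, for all $g\in\mathcal G$ and all contaminations on negligible sets.*

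REMARK 3.1. The estimate in (a) is again a local M-estimate. It is $L(\bar F_T(\cdot|x))$, where

$$\bar F_T=\sum_{2^j\le T}\lambda_jF_{2^j}\Big/\sum_{2^j\le T}\lambda_j,\tag{3.1}$$

the $F_{2^j}$ use nearest neighbor weights, and the $\lambda_j$ depend only on $\mathcal C$. By examples (i) and (iii), any prescribed budget of $o(T)$ outliers can be tolerated, but no estimate tolerates all such budgets.

Part (b) follows from a stronger statement. Call an estimate *stable* if, for every $g\in\mathcal G$ and every contamination with $O$ almost surely finite, $\hat g_T\to g$ in $P\otimes\mu$-measure. The estimates of Section 2 are stable by Theorem 2.1(a).

**THEOREM 3.2.** *Let an estimate be stable in* (R) *or in* (AR). *For every $g\in\mathcal G$ there is a contamination such that, with probability one, $O$ has density zero and $\limsup_T\hat g_T(x)=\infty$ for $\mu$-almost all $x$.*

REMARK 3.2. Suppose that asymptotic strong robustness is understood with respect to changes in a small fraction of the whole sample. It then implies that a contamination of density zero leaves the limit unchanged. By Theorem 3.2, no estimate is both consistent and robust in this sense at almost all $x$ throughout (R) or (AR). Theorems 2.1(b) and 3.1(b) of Boente and Fraiman (1989) therefore cannot be read in this way. Theorem 2.2 and Corollary 2.1 above are valid substitutes.

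One may instead admit only stationary contaminations, as do Papantoni-Kazakos and Gray (1979). This does not help.

**THEOREM 3.3.** *Let $p=1$ and assume* A1. *Suppose that $\hat g_T\to g$ in $P\otimes\mu$-measure for every stationary, geometrically φ-mixing process satisfying* A2. *Let the data be i.i.d., with $X_t$ uniform on $[0,1]$ and $Y_t$ an independent standard normal variable, so that $g=0$.*

*For all $0<\varepsilon<1$ and $G<\infty$ there is a stationary sequence $\{W_t\}$, independent of the data, with uniform marginals and mixing in the sense of ergodic theory, which has the following property. If each $(X_t,Y_t)$ is replaced by $(W_t,Y_t+G+2)$ independently with probability $\varepsilon$, then with probability one $\limsup_T\hat g_T(x)\ge G$ for almost all $x\in[0,1]$.*

So strong mixing cannot be weakened to ergodic mixing in Corollary 2.1, and a different consistent estimate would not repair this.

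## 4. Estimating the conditional distribution function

A *ball* about $x$ is an open or closed Euclidean ball centered at $x$, possibly empty or reduced to $\{x\}$. For $v>0$ let $B_v^-(x)$ and $B_v^+(x)$ be the open and the closed ball of radius

$$\inf\{r\ge0:\mu\{y:|y-x|\le r\}\ge v\}.$$

Then $\mu(B_v^-)\le v$, and $\mu(B_v^+)\ge v$ if $v\le1$. For $x$ in the support of $\mu$, the radius tends to 0 with $v$. Write $\mu_A(B)=P(X_t\in B,Y_t\in A)$. We extend the process to $t\in\mathbb Z$. Three known facts will be used.

**LEMMA 4.1.** (i) *If $\eta$ is a finite measure with $\eta\ll\mu$, then for $\mu$-almost all $x$, $\eta(B)/\mu(B)\to(d\eta/d\mu)(x)$ as balls $B$ of positive measure about $x$ shrink to $x$* [Mattila (1995), Chapter 2].

(ii) *Let $U$ and $V$ be bounded random vectors in a separable Hilbert space, measurable for two σ-fields with mixing coefficient $\alpha$. Then*

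$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$$

*with an absolute constant $C$* [Dehling and Philipp (1982), Lemma 2.2].

(iii) *A pair of independent copies of a process has mixing coefficients at most $2\alpha(n)$* [Bradley (2005), Theorem 5.1].

The positive results rest on the following theorem about the uncontaminated data.

**THEOREM 4.1.** *Assume* H1 *and* H3. *Fix a Borel set $A$, a number $M\ge1$ and nonrandom numbers $\theta_t\in[0,1]$. With probability one, for $\mu$-almost all $x$,*

$$\sup_B\ \frac{\big|T^{-1}\sum_{t\le T}\theta_t\,[I_A(Y_t)I_B(X_t)-\mu_A(B)]\big|}{\mu(B)+k_T/T}\to0,\tag{4.1}$$

*where $B$ ranges over the balls about $x$ contained in $B^+_{Mk_T/T}(x)$.*

In the proof, clusters of observations are themselves treated as outliers and downweighted at a cost. This resembles Huber's loss and the reweighting schemes of robust mean estimation [Diakonikolas and Kane (2023)]. Passing from short blocks to long ones is a classical device for ρ-mixing sequences [Ibragimov (1975)]. The main point here is to apply the mixing inequality to all block lengths at once, so that its errors do not accumulate.

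### 4.1. A recursive inequality for α-mixing processes

**LEMMA 4.2.** *Let $\{\xi_t:t\in\mathbb Z\}$ be stationary with mixing coefficients $\alpha(n)$. Suppose that its law is invariant under a map $\tau$ applied to every coordinate. Let $S\ge4$ be even, $\ell_i=S^i$ and $J\ge1$.*

*For $i\ge J$, let $U_i(t)$ and $e_i(t)$ be fixed measurable functions of $(\xi_{t+1},\dots,\xi_{t+\ell_i})$, with values in a separable Hilbert space $\mathcal H_i$ and in $\mathbb R$. Assume that $\tau$ changes the sign of $U_i$ and that $u_i:=\|U_i\|^2\le e_i\le6$. Assume also that*

$$e_{i+1}(0)\le\frac1S\sum_{r=0}^{S-1}(e_i-u_i)(r\ell_i)+\Big\|\sum_{r=0}^{S-1}R_{i,r}U_i(r\ell_i)\Big\|^2,\tag{4.2}$$

*where the $R_{i,r}:\mathcal H_i\to\mathcal H_{i+1}$ are linear and $\sum_r\|R_{i,r}f\|^2\le\|f\|^2/8$.*

*Put $\epsilon=Ee_J(0)+\alpha(\ell_J/2)$. Then $\sup_iEe_i(0)\le C\epsilon$, where $C$ depends only on $S$. Moreover, there is an event $\Omega_0$, with time shifts $\Omega_t$, such that $P(\Omega_0^c)\le C\epsilon$ and*

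$$\sum_{i\ge J}E\big[I_{\Omega_0\cup\dots\cup\Omega_{\ell_i}}\,u_i(q\ell_i)\big]<\infty\quad\text{for every integer }q\ge0.\tag{4.3}$$

PROOF. Constants depend only on $S$. At level $i$, let $\operatorname{av}_s$ denote the average over the integers $-3\ell_i/2<s\le-\ell_i$. Fix $I>J$ and $\Lambda\ge1$, and put

$$z_i^-(t)=\operatorname{av}_su_i(t+s),\qquad z_i^+(t)=\sum_{d=2}^{S-1}\operatorname{av}_su_i(t+s+d\ell_i),$$

$$w_i^\pm(t)=\exp\Big(-\frac1\Lambda\sum_{n=i}^{I-1}z_n^\pm(t)\Big),\qquad w_i=w_i^-w_i^+.$$

Thus $w_I=1$. We have $z_n^\pm\le C$ and $|z_n^\pm(t)-z_n^\pm(t')|\le C|t-t'|/\ell_n$, so

$$w_i(t)\le w_i(t')\,e^{C|t-t'|/(\Lambda\ell_i)},\qquad w_i\le w_{i+1}\le e^{C/\Lambda}w_i.\tag{4.4}$$

Let $d_i=Ew_i(0)u_i(0)$ and $Q=\sum_{i=J}^{I-1}d_i$. By (4.4) and stationarity, $Ew_n(0)u_n(s)\le Cd_n$ for $|s|\le2S\ell_n$. We claim that

$$E|w_{i+1}(t)-w_i(0)|\le\frac C\Lambda\sum_{n=i}^{I-1}S^{i-n}d_n,\qquad|t|\le\ell_{i+1}.\tag{4.5}$$

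Indeed, with $z=z^-+z^+$, the absolute difference is at most

$$\frac C\Lambda\,w_i(0)\Big[z_i(0)+\sum_{i<n<I}|z_n(t)-z_n(0)|\Big].$$

Each $z_n(t)-z_n(0)$ is a sum of at most $C|t|$ terms $\pm2u_n(s)/\ell_n$ with $|s|\le2S\ell_n$. Since $w_i\le w_n$, (4.5) follows.

Multiply (4.2) by $w_{i+1}(0)$, take expectations and expand the square. By stationarity, the terms on the right are bounded as follows.

- The terms in $e_i$ give at most $Ew_i(0)e_i(0)$ plus six times the bound in (4.5).
- The terms in $u_i$ give at most $-(1-C/\Lambda)d_i$, by (4.4).
- The products with $|r-r'|\le1$ add up to at most $3\sum_r\|R_{i,r}U_i(r\ell_i)\|^2$. They give at most $(3/8+C/\Lambda)d_i$.
- A product with $r'-r=d\ge2$ gives, up to an error $Cd_i/\Lambda$,

$$\operatorname{av}_sE\big\langle w_i^-(0)R_{i,r}U_i(s),\ w_i^+(0)R_{i,r'}U_i(s+d\ell_i)\big\rangle.\tag{4.6}$$

Fix $r$ and $r'$. The sum of (4.6) over $J\le i<I$ is $E\langle\mathbf U,\mathbf V\rangle$ for two vectors in a direct sum of Hilbert spaces. The vector $\mathbf U$ depends only on times $t\le0$, and $\mathbf V$ only on times $t>\ell_J/2$. The map $\tau$ preserves the weights, so $E\mathbf U=0$. Also

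$$\|\mathbf U\|^2\le\sum_iw_i^-(0)z_i^-(0)\le\int_0^\infty e^{-y/\Lambda}\,dy=\Lambda,$$

and the same bound holds for $\mathbf V$. By Lemma 4.1(ii), $|E\langle\mathbf U,\mathbf V\rangle|\le C\Lambda\alpha(\ell_J/2)$. Summing over $i$ therefore gives

$$Ee_I(0)+(5/8-C/\Lambda)Q\le Ee_J(0)+C\Lambda\alpha(\ell_J/2).$$

Fix $\Lambda$, depending only on $S$, with $C/\Lambda\le1/8$. Then $Ee_I(0)+Q/2\le C\epsilon$. Summing (4.5) at $t=0$ gives $1-Ew_J(0)\le C\epsilon$.

As $I\to\infty$, the weights decrease to limits $w_i^\infty$. These satisfy (4.4) and $\sum_iEw_i^\infty(0)u_i(0)\le C\epsilon$. Put $\Omega_t=\{w_J^\infty(t)\ge1/2\}$, so that $P(\Omega_0^c)\le C\epsilon$. On $\Omega_t$ with $0\le t\le\ell_i$, (4.4) gives $w_i^\infty(q\ell_i)\ge e^{-C(q+1)}/2$. This proves (4.3). □

### 4.2. Counts in small balls

Following Stone (1977), partition $\mathbb R^p\setminus\{0\}$ into Borel cones $\Gamma_1,\dots,\Gamma_\gamma$ such that two vectors in one cone make an angle smaller than $\pi/3$. Then

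$$u,u'\in\Gamma_n,\quad|u'|\le|u|\quad\Longrightarrow\quad|u-u'|<|u|.\tag{4.7}$$

Put $\Gamma_0=\{0\}$. Fix $\beta>0$ smaller than the index of $k_T$, and an even $S$ with $S^\beta\ge16$. Let $\ell_j=S^j$ and $\kappa_j=k_{\ell_j}/\ell_j$. By regular variation, $\kappa_j\to0$ and $\kappa_i\le CS^{(1-\beta)(j-i)}\kappa_j$ for $0\le i\le j$.

Fix $v>0$, a sign, and one set $\Gamma$ among $\Gamma_0,\dots,\Gamma_\gamma$. Write

$$B_j(x)=B^\pm_{v\kappa_j}(x),\qquad D_j(x)=B_j(x)\cap(x+\Gamma),\qquad m_j(x)=\mu(B_j(x))+\kappa_j.$$

For a finite signed measure $\nu$, put $\Pi_j\nu(x)=\nu(D_j(x))/m_j(x)$.

**LEMMA 4.3.** (i) *For all $y$ and $v'>0$, $\mu\{x\ne y:y\in B^+_{v'}(x)\}\le\gamma v'$.*

(ii) *If $\nu\ge0$ has total mass $|\nu|$, then $\|\Pi_j\nu\|_{L^1(\mu)}\le C|\nu|$ and $\sup\Pi_j\nu\le C\ell_j^{1-\beta}|\nu|$.*

(iii) *For $i\le j$ and every $x'$, the set of $x$ with $D_i(x)\cap D_j(x')\ne\emptyset$ has outer $\mu$-measure at most $CS^{(1-\beta)(j-i)}m_j(x')$.*

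PROOF. (i) Let $y-x\in\Gamma_n$, $n\ge1$, and $y\in B^+_{v'}(x)$. By (4.7), the set $\{x'\in y-\Gamma_n:|y-x'|\le|y-x|\}$ lies in $B^-_{v'}(x)$, so it has measure at most $v'$. These sets are nested and cover all such $x$. Now add over the cones.

(ii) By (i), $\int I_{D_j(x)}(y)\,m_j(x)^{-1}\mu(dx)\le\gamma v+1$, where the 1 accounts for $x=y$. Also $m_j^{-1}\le\kappa_j^{-1}\le C\ell_j^{1-\beta}$.

(iii) Let $y$ belong to both sets. If $|y-x|\le|y-x'|$, then $x\in B_j(x')$. This follows from (4.7), and is trivial for $\Gamma_0$. Otherwise $x\ne x'$ and $x'\in B_i(x)$. By (i), the measure is at most $\mu(B_j(x'))+\gamma v\kappa_i$. □

**LEMMA 4.4.** *Under the assumptions of Theorem* 4.1, *fix an integer $q\ge0$. With probability one, for $\mu$-almost all $x$,*

$$\frac1{\ell_jm_j(x)}\sum_{q\ell_j<t\le(q+1)\ell_j}\theta_t\,\big[I_A(Y_t)I_{D_j(x)}(X_t)-\mu_A(D_j(x))\big]\to0.$$

PROOF. Let $\zeta_t=I_A(Y_t)\delta_{X_t}$, where $\delta_y$ is the unit mass at $y$. Put $\theta^j_t=\theta_{q\ell_j+t}$ and

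$$G_j(t_0)=\Pi_j\Big(\ell_j^{-1}\sum_{t=1}^{\ell_j}\theta^j_t\,\zeta_{t_0+t}\Big).$$

This is a function of $x$, and we must show that $G_j(q\ell_j)-EG_j(0)\to0$. Take an independent copy of the process, marked by tildes. We shall apply Lemma 4.2 to the pair, with $\tau$ exchanging the two copies.

*Step* 1. *Downweighting.* Fix $J_1>J\ge1$. For $i\ge J$, let $\mathcal H_i$ consist of the families $f_{j,n}\in L^2(\mu)$, indexed by $j\ge\max(i,J_1)$ and $0\le n<S^{j-i}$, with finite norm

$$\|f\|^2=\sum_j(8/S^2)^{j-i}\sum_n\|f_{j,n}\|_2^2.$$

The index $n$ is the position of a block of length $\ell_i$ inside one of length $\ell_j$. The maps $(R_{i,r}f)_{j,n}=S^{-1}f_{j,nS+r}$ satisfy $\sum_r\|R_{i,r}f\|^2\le\|f\|^2/8$.

Given weights $a_t,\tilde a_t\in[0,1]$ for $1\le t\le\ell_i$, define $U(a,\tilde a)\in\mathcal H_i$ by

$$U(a,\tilde a)_{j,n}=\Pi_j\Big(\ell_i^{-1}\sum_{t=1}^{\ell_i}\theta^j_{n\ell_i+t}\,(a_t\zeta_t-\tilde a_t\tilde\zeta_t)\Big).$$

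By Lemma 4.3(ii) and $8S^{-\beta}\le1/2$, its squared norm is at most $C\ell_i\sum_{j\ge\max(i,J_1)}2^{i-j}$.

To every block of length $\ell_i$ we now attach weights $a_t\ge b_t$ and $\tilde a_t\ge\tilde b_t$, by induction on $i$. At level $J$ they all equal 1, and we put $U_J=U(1,1)$ and $e_J=u_J$.

A block of level $i>J$ inherits values $b_t',\tilde b_t'$ from its $S$ subblocks. Choose $a,\tilde a$ to minimize

$$\ell_i^{-1}\sum_t\big[\pi(a_t,b_t')+\pi(\tilde a_t,\tilde b_t')\big]+\|U(a,\tilde a)\|^2,\tag{4.8}$$

where

$$\pi(a,b)=(1-a)+(1-a)^2+(1-\min(a,b)).$$

Let $e_i$ be the minimum, and put $U_i=U(a,\tilde a)$, $b_t=\min(a_t,b_t')$ and $\tilde b_t=\min(\tilde a_t,\tilde b_t')$. Thus $b_t$ is the least weight that observation $t$ has received so far.

The function (4.8) is strictly convex. Its minimizer is therefore unique and measurable, and $\tau$ changes the sign of $U_i$. The choice $a=\tilde a=0$ shows that $e_i\le6$. Keeping the weights of the subblocks gives (4.2).

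Choosing first $J$ and then $J_1$ large, we obtain $e_J\le6$ and make the number $\epsilon$ of Lemma 4.2 as small as we wish.

*Step* 2. *The discarded mass.* Let $i\ge J_1$ and $\rho=\ell_i^{-1}\sum_t(1-a_t)\zeta_t$. We claim that

$$\int\min(1,\Pi_i\rho)\,d\mu\le Cu_i.\tag{4.9}$$

For a small constant $c>0$, put

$$f(y)=c\int\frac{I_{D_i(x)}(y)}{m_i(x)\max(1,\Pi_i\rho(x))}\,\mu(dx),\qquad\sigma=f\rho.$$

Then $f\le1$ by Lemma 4.3(ii), and $|\sigma|=c\int\min(1,\Pi_i\rho)\,d\mu$. In the expression

$$\sigma(D_j(x'))=c\int\frac{\rho(D_i(x)\cap D_j(x'))}{m_i(x)\max(1,\Pi_i\rho(x))}\,\mu(dx)$$

the integrand is at most 1. So Lemma 4.3(iii) gives $\Pi_j\sigma\le cCS^{(1-\beta)(j-i)}$ for $j\ge i$.

Raise each $a_t$ by $f(X_t)(1-a_t)$. This changes $U_i$ by a vector $\Delta$ with $0\le\Delta_{j,n}\le\Pi_j\sigma$. For $c$ small enough,

$$\|\Delta\|^2\le\sum_{j\ge i}(8/S)^{j-i}\|\Pi_j\sigma\|_\infty\|\Pi_j\sigma\|_1\le|\sigma|/4.$$

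The first term of (4.8) falls by at least $|\sigma|$. The second rises by at most $u_i+2\|\Delta\|^2$. By minimality, $|\sigma|\le u_i+|\sigma|/2$, which is (4.9). The same bound holds for $\tilde\rho$.

For every block of level $j\ge J_1$,

$$|G_j-\tilde G_j|\le|(U_j)_{j,0}|+\Pi_j\rho+\Pi_j\tilde\rho.\tag{4.10}$$

Hence $\int\min(1,|G_j-\tilde G_j|)^2\,d\mu\le Cu_j$. By (4.3), for the blocks starting at $q\ell_j$ these integrals are summable almost surely on $\Omega_0$. Since $\epsilon$ is arbitrary,

$$G_j(q\ell_j)-\tilde G_j(q\ell_j)\to0\quad\text{a.s., for $\mu$-almost all }x.\tag{4.11}$$

*Step* 3. *The center.* Consider the blocks starting at 0. The measures

$$E\,\ell_i^{-1}\sum_t\big[(1-b_t)\delta_{X_t}+(1-\tilde b_t)\delta_{\tilde X_t}\big]$$

increase with $i$, by stationarity and because $b\le b'$ and $\tilde b\le\tilde b'$. Their masses are at most $Ee_i\le C\epsilon$. Let $\eta$ be their limit plus $E[I_{\Omega_0^c}(\delta_{X_0}+\delta_{\tilde X_0})]$. Then $\eta\le4\mu$ and $|\eta|\le C\epsilon$.

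Let $\chi_j$ be the indicator of $\Omega_0\cup\dots\cup\Omega_{\ell_j}$. Where $\chi_j=1$, use (4.10) and $1-a_t\le1-b_t$. Where $\chi_j=0$, bound the difference by $G_j+\tilde G_j$ and use $1-\chi_j\le I_{\Omega_t^c}$ for each $t$ in the block. This gives

$$E|G_j(0)-\tilde G_j(0)|\le E\big[\chi_j|(U_j)_{j,0}|\big]+\Pi_j\eta.$$

By (4.3), the first term tends to 0 for almost all $x$. By Lemma 4.1(i), the upper limit of the second is at most $d\eta/d\mu$, whose integral is at most $C\epsilon$. The left side does not depend on $J$ or $J_1$, so it tends to 0 for almost all $x$.

By Jensen's inequality and stationarity, $\tilde G_j(q\ell_j)-EG_j(0)\to0$ in probability for such $x$. Now fix the first copy in (4.11). It follows that $G_j(q\ell_j)-EG_j(0)\to0$ for almost every path. □

PROOF OF THEOREM 4.1. Adding over $\Gamma_0,\dots,\Gamma_\gamma$ gives Lemma 4.4 with $B_j(x)$ in place of $D_j(x)$. We take it for both signs, all rational $v$ and all $q$.

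Fix integers $M'$ and $n$. A ball $B\subset B^+_{M'\kappa_j}(x)$ either equals that ball or satisfies

$$B^+_{v\kappa_j}(x)\subset B\subset B^-_{(v+1/n)\kappa_j}(x)$$

for some multiple $v<M'$ of $1/n$, where $B_0^+=\emptyset$. For large $j$, the measures of these two brackets differ by at most $\kappa_j/n$. Since $n$ is arbitrary, the centered sum over the $q$th block is $o(\ell_j(\mu(B)+\kappa_j))$, uniformly in $B$.

Fix $N$ and let $N\ell_j\le T<NS\ell_j$. Then $k_T/T$ and $\kappa_j$ are of the same order. The interval $[1,T]$ consists of fewer than $NS$ complete blocks and part of another. By the case $\theta\equiv1$, $A=\mathbb R$, the incomplete block contributes at most $\ell_j\mu(B)+o(\ell_j(\mu(B)+\kappa_j))$ in absolute value. The upper limit in (4.1) is therefore at most $1/N$. □

### 4.3. Consistency for contaminated samples

Let $p_j=2^{-j}\#(O\cap[1,2^j])$. For an integer $M$, let $B_j^M(x)=B^+_{Mk_{2^j}/2^j}(x)$. If $x$ is not an atom of $\mu$, put

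$$\varepsilon_j^M(x)=k_{2^j}^{-1}\sum_{t\in O,\ t\le2^j}\big[I_{B_j^M(x)}(X_t)+I_{B_j^M(x)}(X_t^*)\big].$$

At an atom put $\varepsilon_j^M(x)=p_j$. By Lemma 4.3(i), the integral of $\varepsilon_j^M$ over the points that are not atoms is at most $2\gamma Mp_j$. So for any $\lambda_j\ge0$,

$$\sum_j\lambda_jp_j<\infty\quad\Longrightarrow\quad\sum_j\lambda_j\varepsilon_j^M(x)<\infty\ \text{ for all $M$ and $\mu$-almost all }x.\tag{4.12}$$

**LEMMA 4.5.** *Assume* H1–H4 *and fix $A$. With probability one, for $\mu$-almost all $x$ there are $M$, $C(x)$ and numbers $o_T\to0$, not depending on the contamination, such that*

$$|F_T(A|x)-F(A|x)|\le o_T+C(x)\,\varepsilon_j^M(x),\qquad2^{j-1}<T\le2^j.$$

PROOF. We may suppose that $T$ is large and that $\varepsilon_j^M(x)$ is below a small constant depending on $x$. Put $v=k_T/T$ and

$$\nu_A(B)=T^{-1}\sum_{t\le T}I_A(Y_t^*)I_B(X_t^*),\qquad\nu=\nu_{\mathbb R}.$$

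At an atom $x$, Theorem 4.1 gives $|\nu_A(\{x\})-\mu_A(\{x\})|\le o(1)+2p_j$, and likewise for $\nu$. So $H=0$ and the claim follows.

At the other points, Theorem 4.1 and Lemma 4.1(i) give, uniformly in the balls $B\subset B_j^M(x)$,

$$|\nu_A(B)-F(A|x)\mu(B)|+|\nu(B)-\mu(B)|\le o(1)(\mu(B)+v)+C\varepsilon_j^M(x)\,v.\tag{4.13}$$

Let $\hat B$ be the closed ball of radius $H$, and let $W$ be the denominator of (1.1) divided by $T$. We show that, for a suitable $M$,

$$\hat B\subset B_j^M(x),\qquad W\ge c(x)(\mu(\hat B)+v),\qquad c(x)>0.\tag{4.14}$$

For nearest neighbor weights, choose $M$ so that $\mu(B_j^M(x))\ge2v$. Then $\nu(B_j^M(x))\ge v$ by (4.13), which gives the inclusion. Also $\nu(\hat B)\ge v$ by definition, and $\nu(\hat B)\ge\mu(\hat B)/2-v$ by (4.13). Since $K$ is bounded below on the closed unit ball, (4.14) follows.

For kernel weights, the density of $\mu$ is finite and positive at $\mu$-almost all $x$. For each fixed $r>0$, the ball of radius $rh_T$ then has measure of exact order $v$. The case $r=1$ gives the inclusion for large $M$. A small $r$, together with (4.13), gives the bound on $W$.

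Finally, $K((y-x)/H)=\int_0^{K(0)}I_{B_u}(y)\,du$ for balls $B_u\subset\hat B$. Hence

$$F_T(A|x)-F(A|x)=W^{-1}\int_0^{K(0)}\big[\nu_A(B_u)-F(A|x)\nu(B_u)\big]\,du,\tag{4.15}$$

and (4.13) and (4.14) complete the proof. □

PROOF OF THEOREM 2.1(a). We have $\sum_jp_j\le2\sum_{t\in O}1/t$. By (4.12), $\varepsilon_j^M(x)\to0$ almost everywhere. Apply Lemma 4.5 to the half-lines with rational endpoints, and then Remark 2.1. □

REMARK 4.1. If $O$ only has density zero, then $\varepsilon_j^M\to0$ in $\mu$-measure, and so $g_T\to g$ in $\mu$-measure. The failure in Theorem 3.2 is thus specific to pointwise convergence.

PROOF OF THEOREM 2.2. Condition on $O$, and let $\theta$ be the indicator of its complement. The design is unaltered, so (4.14) holds for large $T$. Apply Theorem 4.1 with these $\theta_t$ and integrate over $u$ as in (4.15). The times outside $O$ then contribute

$$\Big(T^{-1}\sum_{t\le T}\theta_t\Big)F(A|x)+o(1)$$

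to $F_T(A|x)$. The other times contribute a nonnegative amount. This proves the inequality for finite unions of rational open intervals, and hence for all open sets. The remaining assertions follow by taking half-lines and using Remark 2.1. □

PROOF OF COROLLARY 2.1. Let $\mu^*$ and $F^*$ belong to the starred process. Apply Lemma 4.5 to that process, with no outliers. It gives $F_T(\cdot|x)\to F^*(\cdot|x)$ weakly outside a $\mu^*$-null set, and such a set has $\mu$-measure at most $\varepsilon$.

The two joint laws are within $\varepsilon$ in total variation, and so are the two design laws. The total variation distance between $F(\cdot|x)$ and $F^*(\cdot|x)$ therefore has $\mu$-integral at most $2\varepsilon$. Markov's inequality finishes the proof. □

PROOF OF THEOREM 3.1(a). Choose $c^{(i)}\in\mathcal C$ with $\sum_tc_t^{(i)}\ge2^i$, and put

$$c_t=\min\Big(1/t,\ \sum_{i\ge1}2^{-i}c_t^{(i)}\Big),\qquad\lambda_j=2^j(c_{2^j}-c_{2^{j+1}}).$$

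The sequence $c$ decreases to 0, and $\sum_{t\in O}c_t\le\|O\|$. Cauchy's condensation test gives $\sum_j2^jc_{2^j}=\infty$. Changing the order of summation,

$$\sum_{j\ge0}\lambda_j=c_1+\sum_{j\ge1}2^{j-1}c_{2^j}=\infty,\qquad\sum_{j\ge0}\lambda_jp_j\le\sum_{t\in O}c_t<\infty.$$

Use (3.1) with any nearest neighbor weights satisfying H2–H4. By Lemma 4.5, $|\bar F_T(A|x)-F(A|x)|$ is at most the $\lambda$-weighted mean of $o_{2^j}+C(x)\varepsilon_j^M(x)$. By (4.12), this mean tends to 0 almost everywhere. We conclude as for Theorem 2.1(a). □

## 5. Constructing the contaminations

### 5.1. Kernel and nearest neighbor weights

PROOF OF THEOREM 2.1(b). Let $n_j=\#(O\cap(2^{j-1},2^j])$, so that $\sum_jn_j2^{-j}=\infty$. Choose $1\le M_j\to\infty$ with $\sum_jn_j2^{-j}M_j^{-2}=\infty$. Write $T=2^j$ and $k=k_T$.

From these $n_j$ times form $N_j=\lfloor n_j/\lceil M_jk\rceil\rfloor$ groups of size $\lceil M_jk\rceil$, and leave the remaining times unaltered. Give each group a center, drawn independently from $\mu$. For $t$ in a group, let $X_t^*$ be its center and let $Y_t^*=t$.

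Define $r_j$ by $r_j^p=k/(M_jT)$. For large $j$,

$$1\ge N_jr_j^p\ge n_j/(2M_j^2T)-k/T.$$

By H3, $\sum_jk_{2^j}2^{-j}<\infty$, so $\sum_jN_jr_j^p=\infty$. For almost all $x$, the ball of radius $r_j$ about $x$ has measure of exact order $r_j^p$. By the second Borel–Cantelli lemma, it contains a center of stage $j$ for infinitely many $j$. Consider these $j$.

For nearest neighbor weights we have $H\le r_j$. By Theorem 4.1, the window contains $o(k)$ unaltered observations, out of at least $k$ in all. For kernel weights we have $r_j/h_T\to0$. The group then has weight at least a constant times $M_jk$, while the unaltered observations have weight of order at most $k$.

In both cases the share of the unaltered observations tends to 0. Each fixed outlier eventually leaves the window. Hence $F_T((-\infty,G]|x)\to0$ along this subsequence, for every $G$.

Let $m\to\infty$ be the median of $F_T(\cdot|x)$ and let $s$ be its scale. If $s<2(m-G)$, at least half of the mass satisfies $(y-G)/s\ge1/2$. If $s\ge2(m-G)$, at least half satisfies $|y-m|\ge s$, and all but $o(1)$ of this mass lies at or above $m+s$. In either case

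$$\int\psi((y-G)/s)\,F_T(dy|x)\ge\tfrac12\psi(\tfrac12)-o(1)>0.$$

So $g_T(x)>G$ eventually along the subsequence. □

### 5.2. Arbitrary estimates

In the next proofs the data imitate another admissible process until the estimate has adapted to it. Constructions by stages of this kind were used by Adams and Nobel (1998) and Nobel (1999) to rule out consistency for all ergodic processes. Here only a small part of the sample may be changed, and yet almost every point must be affected.

PROOF OF THEOREM 3.2. Consider (R). For each integer $m$, cover $[-m,m]^p$ by finitely many balls whose doubles have $\mu$-measure at most $1/m$. For each ball take a smooth function with values in $[0,m]$, equal to $m$ on the ball and to 0 outside its double. List these functions as $f_1,f_2,\dots$, in order of increasing $m$. Then $\mu(f_i\ne0)\to0$, and $\limsup_if_i(x)=\infty$ for every $x$.

We choose $0=T_0<T_1<\cdots$ by induction, and put $Y_t^*=Y_t+f_i(X_t)$ for $T_{i-1}<t\le T_i$. If stage $i$ went on forever, the observations would be a finite contamination of a sample with regression function $g+f_i\in\mathcal G$. By stability, $T_i$ can be chosen so that

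$$(P\otimes\mu)\big(|\hat g_{T_i}-g-f_i|>1\big)\le2^{-i}.\tag{5.1}$$

The Borel–Cantelli lemma gives $\limsup_i\hat g_{T_i}(x)=\infty$ almost everywhere. The events $\{Y_t^*\ne Y_t\}$ are independent and their probabilities tend to 0, so $O$ has density zero almost surely.

Consider now (AR). All the stationary laws are equivalent to Lebesgue measure, so they define the same convergence in measure. Let $\pi_m>0$ be one minus the total variation distance between two normal laws of variance 1 whose means differ by $2\sup|g|+m$. Construct the $f_i$ as before, with supports of length at most $\pi_m/m$.

Put $Z_0^*=Z_0$. During stage $i$, given the past, let $(Z_t,Z_t^*)$ be a maximal coupling of

$$N(g(Z_{t-1}),1)\quad\text{and}\quad N((g+f_i)(Z_{t-1}^*),1).$$

If stage $i$ went on forever, $Z^*$ would from then on be a Markov chain with the bounded drift $g+f_i$. Its transition laws overlap uniformly, so it could be coupled with the stationary chain to agree from some finite time on. Thus (5.1) can again be arranged.

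It remains to check the density. Write $\pi(t)$ and $f_{(t)}$ for the values in use at time $t$. By taking the $T_i$ large, we ensure that $1/\pi(t)\le Ct^{1/4}$. Let $D_t$ be the indicator of $\{Z_t^*\ne Z_t\}$, and $V_t$ that of $\{f_{(t)}(Z_{t-1})\ne0\}$. Let $E_{t-1}$ denote conditional expectation given the past. Then $E_{t-1}D_t\le(1-\pi(t))D_{t-1}+V_t$, that is,

$$D_{t-1}\le\frac{D_{t-1}-D_t}{\pi(t)}+\frac{D_t-E_{t-1}D_t}{\pi(t)}+\frac{V_t}{\pi(t)}.$$

Sum over $t\le T$. The first terms give at most $1/\pi(T)$, since $\pi(t)$ is nonincreasing. The second give $o(T)$ almost surely, by the strong law for martingale differences. So do the third, since $E_{t-2}V_t/\pi(t)\le1/m\to0$. Hence $\sum_{t\le T}D_t=o(T)$. □

PROOF OF THEOREM 3.1(b). Let $O$ have density zero and let $\varepsilon>0$. For large $n$, $\#(O\cap(n,T])\le\varepsilon T$ for all $T$. Every $c\in\mathcal C$ is summable, and summation by parts gives

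$$\sum_{t\in O,\ t>n}c_t=\sum_T(c_T-c_{T+1})\,\#(O\cap(n,T])\le\varepsilon\sum_tc_t\le\varepsilon\|\mathbb N\|.$$

So every set of density zero is negligible. An estimate with the stated property would be stable, and would contradict Theorem 3.2. □

PROOF OF THEOREM 3.3. Choose an integer $q\ge2$ so large that, with $\pi=\varepsilon q/(\varepsilon q+1-\varepsilon)$,

$$L\big((1-\pi)N(0,1)+\pi N(G+2,1)\big)\ge G+1.$$

This is possible by weak continuity. We define $W_t$ through its digits in base $q$. The digit processes at different positions are independent, stationary and uniformly distributed. They are i.i.d. in time, except at special positions $n_1<n_2<\cdots$. At position $n_k$ the digit is redrawn at each step with probability $2^{-k}/T_k$, and is otherwise kept. A product of mixing processes is mixing, so $\{W_t\}$ has the stated properties for any choice of the $n_k$ and $T_k$.

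Put $T_0=0$. Given $T_1,\dots,T_{k-1}$, let $\mathcal N_k$ be the next $4^kq^{T_{k-1}}$ unused positions. For $n_1\in\mathcal N_1,\dots,n_k\in\mathcal N_k$ and a digit $d$, define an auxiliary contaminated process as follows. The positions $n_1,\dots,n_{k-1}$ evolve as above, position $n_k$ always equals $d$, and all other positions are i.i.d.

The auxiliary process is a function of a finite Markov chain with positive transition probabilities and of an independent i.i.d. sequence. It is therefore geometrically φ-mixing, and it satisfies A2. Its design law dominates $1-\varepsilon$ times the uniform law. Its robust regression function is at least $G+1$ wherever the digit $n_k$ of $x$ equals $d$.

There are finitely many such processes. So we can choose $T_k>T_{k-1}$ such that, for each of them and for an independent uniform $x$, the event

$$\{\text{digit $n_k$ of $x$ equals }d,\ \ \hat g_{T_k}(x)<G\}\tag{5.2}$$

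has probability at most $2^{-k}$.

Now draw the $n_k$ independently and uniformly from the sets $\mathcal N_k$, and let $d_k$ be the digit $n_k$ of $W_1$. Condition on $n_1,\dots,n_k$ and $d_k$. We compare the first $T_k$ observations with those of the auxiliary process with $d=d_k$.

Position $n_k$ changes during this time with probability at most $2^{-k}$. For $l>k$, consider the columns of $T_k$ digits at the positions in $\mathcal N_l$. Their likelihood ratio with respect to i.i.d. digits is the average of $\#\mathcal N_l$ independent variables, each with mean 1 and second moment at most $q^{T_k}$. The corresponding total variation distance is at most

$$(q^{T_k}/\#\mathcal N_l)^{1/2}\le2^{-l}.$$

Adding these bounds, the event (5.2) with $d=d_k$ has probability at most $3\cdot2^{-k}$ for the actual process. Almost surely it occurs only finitely often.

On the other hand, the digit $n_k$ of $x$ equals $d_k$ with probability $1/q$, independently in $k$, and so this happens infinitely often. Hence $\limsup_k\hat g_{T_k}(x)\ge G$ almost surely. By Fubini's theorem, the same is true for some fixed choice of $n_1,n_2,\dots$. □
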